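\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,array}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Quantum principal component analysis\\with reusable training copies}}
\author{Claude}
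\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement-based quantum principal component analysis (PCA) scores an input against a training state $\rho$ without learning the eigenvectors of $\rho$. Existing dimension-independent implementations consume fresh copies of $\rho$ for every input. We show that, at fixed accuracy, $n$ copies can score order $n^2$ arbitrary unknown inputs, one after another, in any dimension $d$. More precisely, the number of copies needed to score $m$ inputs with spectral resolution $\delta$ is
\[
\Theta\!\left(\frac1{\delta^2}+\frac{\min\{d,\sqrt m\}}{\delta}\right).
\]
We also determine the copy complexity of rank-$k$ scoring up to universal constants, with no assumption on the rank or eigengaps of $\rho$. For Fermi--Dirac filters, the square-root law persists when each input is chosen adversarially from the earlier scores.

The protocol passes the training copies and the inputs through a quantum memory that re-emits them in dimension $O(\sqrt{n+m})$, and performs tomography in that smaller space. The lower bounds hold for all collective measurements. At fixed accuracy, they show that avoiding eigenvector recovery gives an unbounded saving exactly when $m=o(d^2)$.
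\end{abstract}

\tableofcontents

\section{Introduction}

Many applications of PCA ask only how much of a new input lies in the dominant directions of the training data. Yuan, Minervini, Wilde and Liu~\cite{YMWL,QSPADE} proposed to answer this question by a quantum measurement. Let the training data be described by a state $\rho$ on $\C^d$ with eigenvalues $p_1\ge\dots\ge p_d$. The rank-$k$ PCA measurement solves
\[
\max_{0\preceq M\preceq\I}\ \Tr(\rho M)\qquad\text{subject to}\qquad \Tr(M)=k,
\]
with optimal value $F_k(\rho)\coloneqq p_1+\dots+p_k$. Its entropy-regularized version is solved by a Fermi--Dirac filter $f_{T,\mu}(\rho)$, where
\[
f_{T,\mu}(x)\coloneqq\bigl(1+e^{(\mu-x)/T}\bigr)^{-1}.
\]
They implement this filter by density matrix exponentiation~\cite{LMR}, at a cost per input that is independent of $d$.

A detector, however, is meant to be used many times. Exponentiation consumes new copies of $\rho$ at each use. Eigenvector recovery has a cost that grows with $d$, but it is paid only once. To decide whether PCA is really cheaper without eigenvectors, one must know how many copies are needed for a stream of $m$ inputs.

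Reusing the copies is difficult because they form a quantum reference frame, which each measurement disturbs. A spin reference of size $n$ survives order $n^2$ measurements of maximally mixed qubits~\cite{BRST}. Polarized inputs drag it in a consistent direction, and the lifetime of the same scheme then falls to order $n$~\cite{PY}. In fixed dimension one can avoid this by measuring the reference at the outset, but that remedy fails when $d\gg n$.

We prove that a quadratic lifetime is achievable for arbitrary inputs in arbitrary dimension. Theorem~\ref{thm:main} gives the optimal numbers of copies:
\begin{align*}
\text{spectral resolution }\delta:&\qquad
\Theta\!\left(\frac1{\delta^2}+\frac{\min\{d,\sqrt m\}}{\delta}\right),\\
\text{rank }k,\text{ variance loss }\epsilon,\text{ fractional-rank slack }\eta\le\epsilon:&\qquad
\Theta\!\left(\frac{k^2}{\epsilon^2}+\frac k\epsilon\min\Bigl\{d,\ \frac k\eta+\sqrt m\Bigr\}\right).
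\end{align*}
Protocols that first convert the training copies into a classical model have the complexities obtained by setting $m=\infty$. Theorem~\ref{thm:adaptive} extends the square-root law to adaptively chosen inputs.

The construction combines two observations. First, a PCA score can be read from permutations of the training copies and the input. Second, as far as permutations can tell, any $N$ unentangled systems live in dimension $O(\sqrt N)$, even if their states are mutually orthogonal or have full rank. We transfer the systems to that dimension one at a time. There tomography is affordable, and its classical result can be reused. The transfer is a streaming form of the dimension reduction channel of Yoshida, Soeda and Murao~\cite{YSM} and Lowe and Tan~\cite{LT}, who applied it to states supported on a common low-dimensional subspace. The tomographic step is Keyl's measurement~\cite{Keyl,OW}.

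Sec.~\ref{sec:model} defines the scoring tasks, and Sec.~\ref{sec:reduction} constructs the streaming reduction. Sec.~\ref{sec:protocol} analyzes the protocol for fixed and adaptive inputs. Sec.~\ref{sec:lower} proves the matching lower bounds. Secs.~\ref{sec:comparison} and~\ref{sec:discussion} cover related methods and remaining questions.

\section{Repeated PCA Scoring as a Measurement Problem}
\label{sec:model}

A protocol receives $\rho^{\otimes n}$ and then a single copy of each of $m$ unknown states $\sigma_1,\dots,\sigma_m$ on $\C^d$. It must answer each input before the next arrives. The inputs form a product state and may depend on $\rho$. They are fixed in advance unless we say otherwise. Our lower bounds hold even if all inputs are supplied together.

\begin{definition}[Scoring tasks]
\label{def:tasks}
The following conditions are required for every $\rho$, every input sequence and every $t\le m$.
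\begin{enumerate}
\item A protocol with real outputs $q_t$ has \emph{resolution $\delta$} if
\begin{equation}
\bigl|\E f(q_t)-\Tr(f(\rho)\sigma_t)\bigr|\le\delta
\qquad\text{for every $1$-Lipschitz }f:\mathbb R\to\mathbb R .
\end{equation}
\item For a protocol with binary outputs $a_t$, fix $\rho$ and the other inputs, and define the effect $M_t$ by $\Pr(a_t=1)=\Tr(M_t\sigma_t)$. The protocol is \emph{$(k,\epsilon,\eta)$-accurate} if
\begin{equation}
\Tr(\rho M_t)\ge F_k(\rho)-\epsilon,\qquad
\frac{\Tr(M_t)}d\le\frac kd+\eta .
\end{equation}
\end{enumerate}
\end{definition}

The first task supplies all Fermi--Dirac filters at once. Since $f_{T,\mu}$ has Lipschitz constant $1/(4T)$, accepting with probability $f_{T,\mu}(q_t)$ reproduces the soft PCA score to within $\delta/(4T)$. In the second task, $\Tr(M_t)/d$ is the probability of accepting a Haar-random anomaly, and $\eta=0$ enforces the rank budget exactly.

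We use the following standard facts~\cite{FH,Jucys}. For a partition $\lambda\vdash n$, let $\ell(\lambda)$ be its number of rows, $\dim\lambda$ its number of standard tableaux, and $\Pi_\lambda\in\C[S_n]$ its central idempotent. Permutations act on tensor factors. On $(\C^r)^{\otimes n}$, the projector $\Pi_\lambda$ vanishes if $\ell(\lambda)>r$. Otherwise its range consists of $\dim\lambda$ copies of the irreducible $U(r)$-module $\cV^r_\lambda$. The Jucys--Murphy elements $X_N\coloneqq\sum_{s<N}(s\,N)$ commute and satisfy
\begin{equation}
\label{eq:jucys}
\prod_{s=1}^N(z+X_s)=\sum_{\pi\in S_N}z^{\mathrm{cycles}(\pi)}\pi
=\sum_{\nu\vdash N}\ \prod_{(i,j)\in\nu}(z+j-i)\ \Pi_\nu .
\end{equation}
Write $x_i\coloneqq\lambda_i+1-i$. If $\lambda+e_i$ is a partition, then $X_{n+1}$ acts as $x_i$ on the range of $\Pi_{\lambda,i}\coloneqq\Pi_\lambda\Pi_{\lambda+e_i}$. Sums over $i$ are restricted to rows for which the indicated diagrams are partitions.

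Let $\lambda^{[k]}$ consist of the first $k$ rows of $\lambda$. Set $w_i^{(k)}\coloneqq0$ for $i>k$, and for $i\le k$ set
\begin{equation}
\label{eq:weyl}
w_i^{(k)}\coloneqq\frac{\dim\cV^k_{\lambda^{[k]}+e_i}}{\dim\cV^k_{\lambda^{[k]}}}
=\prod_{a\le k,\ a\ne i}\Bigl(1+\frac1{x_i-x_a}\Bigr),
\end{equation}
where the product is Weyl's formula. Pieri's rule and the hook-content formula give
\begin{equation}
\label{eq:hook}
\sum_iw_i^{(k)}=k,\qquad
w_i^{(r)}=\frac{r+x_i}{n+1}\,\frac{\dim(\lambda+e_i)}{\dim\lambda}
\quad\text{if }\ell(\lambda+e_i)\le r .
\end{equation}

A single input can be scored by measuring a Jucys--Murphy element.

\begin{lemma}[One input]
\label{lem:one}
Let $X=X_{n+1}$ act on $n$ training registers $R$ and one input. If $\Psi$ purifies $\rho^{\otimes n}$, $\phi$ is a unit vector and $f$ is $1$-Lipschitz, then
\begin{equation}
\bigl\|(X/n)(\Psi\otimes\phi)-\Psi\otimes\rho\phi\bigr\|\le\frac1{\sqrt n},
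\qquad
\bigl\|\Tr_R[(\rho^{\otimes n}\otimes\I)f(X/n)]-f(\rho)\bigr\|\le\frac1{\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
The partial expectations of $X$ and $X^2$ in $\rho^{\otimes n}$ are $n\rho$ and $n\I+n(n-1)\rho^2$. The square of the first norm is therefore $\bra\phi(\I-\rho^2)\ket\phi/n$.

The partial trace in the second norm commutes with every unitary that commutes with $\rho$, so it is diagonal in an eigenbasis $\{u_a\}$ of $\rho$. The first bound, with $\phi=u_a$, shows that its $a$-th entry is within $1/\sqrt n$ of $f(p_a)$.
\end{proof}

The operators $X$ belonging to different inputs do not commute. Our task is to measure all of them approximately.

\section{Streaming Dimension Reduction}
\label{sec:reduction}

Fix an integer $r\ge1$. The \emph{reducer} receives systems $B_1,B_2,\dots$ of dimension $d$ and emits systems $O_1,O_2,\dots$ of dimension $r$. After $N$ steps its memory lies in the symmetric subspace $\mathcal H_N$ of the pairs $B_1A_1,\dots,B_NA_N$, where $\dim A_s=r$. The projector onto this subspace is
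\[
Q_N\coloneqq\frac1{N!}\sum_{\pi\in S_N}\pi_B\pi_A .
\]
Let $\Gamma\coloneqq\sum_{a=1}^r\ket a\ket a$, and define
\begin{equation}
J_N:\mathcal H_{N-1}\otimes B_N\to\mathcal H_N\otimes O_N,
\qquad
J_N\xi\coloneqq\sqrt N\,Q_N(\xi\otimes\Gamma_{A_NO_N}).
\end{equation}
We have $NQ_N=\bigl(\I+\sum_{s<N}(s\,N)_B(s\,N)_A\bigr)Q_{N-1}$ and $\bra\Gamma(s\,N)_A\ket\Gamma=\I$. It follows that
\begin{equation}
J_N^\dagger J_N=r+X_N .
\end{equation}
Here $X_N$ acts on the $B$ registers, and it commutes with $Q_{N-1}$.

At step $N$ the reducer measures the projector onto the kernel of $r+X_N$. If that outcome occurs, it declares \emph{overflow} and stops. Otherwise it applies the partial isometry
\begin{equation}
W_N\coloneqq J_N(r+X_N)^{-1/2}
\end{equation}
and emits $O_N$. Inverses are taken on supports. Later steps never touch an emitted register, so measurements on emitted registers may be deferred in the analysis.

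\begin{proposition}[Permutation observables are preserved]
\label{prop:transfer}
Let $V_N\coloneqq W_N\cdots W_1$ and $P_N\coloneqq\sum_{\nu\vdash N,\,\ell(\nu)\le r}\Pi_\nu$. Then
\begin{equation}
V_N^\dagger V_N=P_N,\qquad y_OV_N=V_Ny_B\quad\text{for every }y\in\C[S_N].
\end{equation}
In particular, overflow never occurs if $r\ge d$.
\end{proposition}

\begin{proof}
Put $Z_N\coloneqq\prod_{s\le N}(r+X_s)$. By Eq.~\eqref{eq:jucys}, it is central and positive semidefinite, with support $P_N$. Since $X_N$ commutes with $Q_{N-1}$ and $Q_NQ_{N-1}=Q_N$, induction gives
\begin{equation}
V_N\xi=\sqrt{N!}\;Q_N\bigl(Z_N^{-1/2}\xi\otimes\Gamma^{\otimes N}\bigr).
\end{equation}
The expectation of $\pi_A$ in $\Gamma^{\otimes N}$ is $r^{\mathrm{cycles}(\pi)}$. Hence $V_N^\dagger V_N=Z_N^{-1/2}Z_NZ_N^{-1/2}=P_N$. The second identity follows from $\pi_O\Gamma^{\otimes N}=\pi_A^{-1}\Gamma^{\otimes N}$, from $Q_N\pi_A^{-1}=Q_N\pi_B$, and from the centrality of $Z_N$.
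\end{proof}

The next bound is a quantum version of the first-moment estimate for longest monotone subsequences.

\begin{proposition}[Dimension $4\sqrt N$ suffices]
\label{prop:overflow}
Suppose that each arriving system is freshly prepared, in a state that may depend on the outcomes of measurements on previously emitted registers. The probability of overflow within $N$ steps is at most
\begin{equation}
\frac1{(r+1)!}\binom N{r+1}.
\end{equation}
This is at most $2^{-(r+1)}$ if $r+1\ge4\sqrt N$.
\end{proposition}

\begin{proof}
Let $\Pi^-_S$ antisymmetrize the $B$ registers in $S$, and put
\[
L_{l,N}\coloneqq\sum_{S\subseteq\{1,\dots,N\},\,|S|=l}\Pi_S^- .
\]
Let $a_l(N)$ be its unnormalized expectation on the branch that survives $N$ steps. Let $b_l(N)\ge0$ be its unnormalized expectation on the branch that overflows at step $N$.

Suppose that $|S|=l-1$, $N\notin S$, and $B_N$ arrives in state $\sigma$. Then
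\[
\Tr_{B_N}\bigl[\sigma_{B_N}\Pi^-_{S\cup\{N\}}\bigr]
=\frac1l\Bigl(\I-\sum_{s\in S}\sigma_{B_s}\Bigr)\Pi_S^-\preceq\frac1l\Pi_S^- .
\]
Being central in $\C[S_N]$, the operator $L_{l,N}$ commutes with the overflow projector and is intertwined by $W_N$. Conditioning on the earlier outcomes and then averaging, we obtain
\[
a_l(N)+b_l(N)\le a_l(N-1)+\frac1l\,a_{l-1}(N-1).
\]
Since $a_0(N)\le1$ and $a_l(0)=0$ for $l\ge1$, induction yields
\[
a_l(N)+\sum_{s\le N}b_l(s)\le\frac1{l!}\binom Nl .
\]

On the branch that overflows at step $s$ we have $X_s=-r$, so only diagrams with more than $r$ rows occur. In any such irreducible representation, $\Pi_S^-\neq0$ for $|S|=r+1$, by the branching rule. The scalar by which $L_{r+1,s}$ acts is therefore at least one. Thus $b_{r+1}(s)$ bounds the probability of that branch, which proves the first claim. The second follows from $\binom Nl/l!\le(e^2N/l^2)^l$ and $e^2/16<1/2$.
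\end{proof}

\section{Reusable Measurements for Soft and Rank-Constrained PCA}
\label{sec:protocol}

\subsection{Tomography in the reduced space}

Keyl's measurement~\cite{Keyl} on $(\C^r)^{\otimes n}$ first measures $\lambda$. It then applies to $\cV_\lambda^r$ the POVM
\[
\dim\cV^r_\lambda\ U\ketbra{v_\lambda}U^\dagger\,dU ,
\]
where $v_\lambda$ is a unit highest-weight vector and $dU$ is Haar measure on $U(r)$. Its estimate is $\hat\rho\coloneqq U\operatorname{diag}(\lambda/n)U^\dagger$. Algorithm~\ref{alg:main} applies this measurement to the output of the reducer.

\begin{algorithm}[ht]
\caption{PCA scoring with reusable training copies}
\label{alg:main}
\begin{algorithmic}[1]
\Require $\rho^{\otimes n}$, a reduced dimension $r\le d$, and, for binary outputs, a rank $k\le r$.
\State Feed the training copies to the reducer.
\State Apply Keyl's measurement to the $n$ emitted registers and store $(\lambda,U)$.
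\For{$t=1,\dots,m$}
\State Feed input $t$ to the reducer.
\State Measure the emitted register in the basis $\{U\ket j\}_{j=1}^r$, obtaining $j_t$.
\State Output $q_t=\lambda_{j_t}/n$ and $a_t=\mathbf 1\{j_t\le k\}$.
\EndFor
\Statex From an overflow onward, output $q_t=a_t=0$.
\end{algorithmic}
\end{algorithm}

The emitted registers need not be in a mixture of product states, so the usual guarantees for tomography do not apply to them. We need an operator identity instead. The first part of the next lemma is an operator form of~\cite[Lemma 4.4]{OW}.

\begin{lemma}[Effect of one score]
\label{lem:kernel}
On the emitted training registers and one emitted input, the effect of the outcome $(\lambda,j)$ is $\sum_i\kappa_\lambda(j|i)\Pi_{\lambda,i}$. Here $\kappa_\lambda(\cdot|i)$ is the probability distribution on $\{i,\dots,r\}$ given by
\begin{equation}
\label{eq:kernel}
\sum_{j\le k}\kappa_\lambda(j|i)=\frac{w_i^{(k)}}{w_i^{(r)}},\qquad 1\le k\le r.
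\end{equation}
Moreover,
\begin{equation}
\label{eq:transport}
\sum_j\kappa_\lambda(j|i)\,|\lambda_j-x_i|\le r .
\end{equation}
\end{lemma}

\begin{proof}
Let $I_k\coloneqq\sum_{j\le k}\ketbra j$. The effect of $\{\lambda,\ j\le k\}$ is the $U(r)$-twirl of $\dim\cV_\lambda^r\,\ketbra{v_\lambda}\otimes I_k$. The decomposition $\cV^r_\lambda\otimes\C^r=\bigoplus_i\cV^r_{\lambda+e_i}$ is multiplicity free. By Schur's lemma, the coefficient of $\Pi_{\lambda,i}$ in this effect is
\[
\Tr\bigl[\Pi_{\lambda,i}(\ketbra{v_\lambda}\otimes I_k)\bigr]\big/w_i^{(r)} .
\]

To compute the trace, write $X_{n+1}=\sum_{a,b}E_{ab}\otimes\ket b\!\bra a$, where $E_{ab}\coloneqq\sum_{s\le n}(\ket a\!\bra b)_s$. The $U(k)$-module $\cV'$ generated by $v_\lambda$ is a copy of $\cV^k_{\lambda^{[k]}}$. The operators $E_{ab}$ with $a\le k<b$ annihilate $v_\lambda$, and their span is invariant under $U(k)$. They therefore annihilate $\cV'$.

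Hence $X_{n+1}$ preserves $\cV'\otimes\C^k$ and acts there as $\sum_{a,b\le k}E_{ab}\otimes\ket b\!\bra a$. This operator equals $x_i$ on the summand $\cV^k_{\lambda^{[k]}+e_i}$. Since the $x_i$ are distinct, $\Pi_{\lambda,i}$ restricts to the projector onto that summand, or to zero if $i>k$. Its partial trace over $\C^k$ is $w_i^{(k)}\I_{\cV'}$. This proves Eq.~\eqref{eq:kernel}.

For $j>i$, Eq.~\eqref{eq:weyl} now gives
\[
\kappa_\lambda(j|i)=\frac{w_i^{(j)}}{w_i^{(r)}}\,\frac1{x_i-x_j+1}\le\frac1{x_i-x_j+1}.
\]
Also $|\lambda_j-x_i|\le(x_i-x_j)+(i-1)$ for $j\ge i$. The sum in Eq.~\eqref{eq:transport} is thus at most $(r-i)+(i-1)$.
\end{proof}

For a function $g(\lambda,j)$, define the group-algebra element
\[
y_g\coloneqq\sum_{\lambda,i:\ \ell(\lambda+e_i)\le r}\ \sum_j\kappa_\lambda(j|i)\,g(\lambda,j)\,\Pi_{\lambda,i},
\]
acting on the training registers and input $t$. Let $\varrho\coloneqq\rho^{\otimes n}\otimes\sigma_1\otimes\dots\otimes\sigma_t$ and $P\coloneqq P_{n+t}$. Proposition~\ref{prop:transfer} carries Lemma~\ref{lem:kernel} back to dimension $d$:
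\begin{equation}
\label{eq:master}
\E\bigl[g(\lambda,j_t);\ \text{no overflow through input }t\bigr]=\Tr(\varrho\,y_gP).
\end{equation}
Earlier inputs enter only through the central projector $P$. In particular, they cause no drift.

Below, $r$ is always either $d$ or at least four times the square root of the total number of arrivals. By Propositions~\ref{prop:transfer} and~\ref{prop:overflow}, the overflow probability is then at most $2^{-4\sqrt n}\le1/n$.

\subsection{Spectral scores}

\begin{theorem}[Resolution after $m$ uses]
\label{thm:spectral}
With $r=\min\{d,\lceil4\sqrt{n+m}\rceil\}$, Algorithm~\ref{alg:main} has resolution
\begin{equation}
\delta=\frac7{\sqrt n}+\frac{4\min\{d,\sqrt m\}}n .
\end{equation}
\end{theorem}

\begin{proof}
Let $f$ be $1$-Lipschitz, and assume without loss of generality that $f(0)=0$. Put $g(\lambda,j)=f(\lambda_j/n)$, and let $X$ be the sum of the swaps of input $t$ with the training registers. Then $\E f(q_t)=\Tr(\varrho y_gP)$.

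The branching rule gives $\Pi_{\lambda,i}P=0$ when $\ell(\lambda+e_i)>r$. Hence Eq.~\eqref{eq:transport} implies $\|(y_g-f(X/n))P\|\le r/n$. Since $P$ commutes with $X$ and $\|f(X/n)\|\le1$, removing $P$ changes $\Tr(\varrho f(X/n)P)$ by at most $\Tr(\varrho(\I-P))\le1/n$. Lemma~\ref{lem:one} now gives
\[
\bigl|\E f(q_t)-\Tr(f(\rho)\sigma_t)\bigr|\le\frac rn+\frac1n+\frac1{\sqrt n}.
\]
Finally, $r\le4\min\{d,\sqrt m\}+5\sqrt n$.
\end{proof}

\subsection{Rank-constrained scores}

We use two results of O'Donnell and Wright~\cite[Proposition 2.1 and Theorem 1.7]{OW}. Measure $\{\Pi_{\lambda,i}\}$ on $\rho^{\otimes N}$, where $N=n+1$, and put $\nu=\lambda+e_i$. Then
\begin{equation}
\label{eq:OW}
\Pr(i\le k)\ge F_k(\rho),\qquad
\E\sum_{a\le k}\Bigl|\frac{\nu_a}N-p_a\Bigr|\le\frac{3.84k+1}{\sqrt N}.
\end{equation}

\begin{theorem}[Rank-$k$ scoring without calibration]
\label{thm:rank}
Let $r=\min\{d,\lceil k+k/\eta+4\sqrt{n+m}\rceil\}$, with $r=d$ if $\eta=0$. Algorithm~\ref{alg:main} is $(k,\epsilon,\eta)$-accurate with
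\begin{equation}
\epsilon=\frac{5k}{\sqrt n}+\frac{kr+3}n .
\end{equation}
\end{theorem}

\begin{proof}
Let $y=y_g$ for $g=\mathbf 1\{j\le k\}$, so that $0\preceq yP\preceq y\preceq\I$.

\emph{Rank budget.} In dimension $d$, the partial trace of $\Pi_{\lambda,i}$ over the input is $w_i^{(d)}\Pi_\lambda$. Replace $\sigma_t$ by $\I$ in Eq.~\eqref{eq:master} and drop $P$. Eqs.~\eqref{eq:kernel} and~\eqref{eq:hook} give
\[
\Tr(M_t)\le\sum_{\ell(\lambda)\le r}\Tr(\rho^{\otimes n}\Pi_\lambda)\sum_{i\le k}w_i^{(k)}\,\frac{d+x_i}{r+x_i}.
\]
If $r=d$, this is at most $k$. Otherwise $r-k\ge k/\eta$. Since $x_i>-k$, each ratio is then at most $(d-k)/(r-k)\le\eta d/k$, and $\Tr(M_t)\le\eta d$.

\emph{Retained variance.} Set $\sigma_t=\rho$. In the experiment of Eq.~\eqref{eq:OW}, permutation invariance shows that row $i$ has conditional probability $c_i\coloneqq\dim(\nu-e_i)/\dim\nu$ given $\nu$.

Suppose that $\ell(\nu)\le r$. For each $i$, evaluate $x_i$ and $K_i\coloneqq w_i^{(k)}/w_i^{(r)}$ at $\lambda=\nu-e_i$. By Eq.~\eqref{eq:hook},
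\[
N\sum_{i\le k}\frac{c_i}{K_i}
=\sum_{i\le k}\frac{k+x_i}{w_i^{(k)}}+(r-k)\sum_{i\le k}\frac1{w_i^{(k)}}
\le|\nu^{[k]}|+rk .
\]
For the first sum on the right, apply Eq.~\eqref{eq:hook} to $\nu^{[k]}-e_i$ in dimension $k$ and use the branching rule. For the second, note that the inequivalent modules $\cV^k_{\nu^{[k]}-e_i}$ all occur in $\cV^k_{\nu^{[k]}}\otimes(\C^k)^*$, and compare dimensions.

Since $K_i\ge2-1/K_i$, we obtain
\[
\sum_{i\le k}c_iK_i\ge2\sum_{i\le k}c_i-\frac{|\nu^{[k]}|+rk}N .
\]
The right side never exceeds $2$, and $\Pr(\ell(\nu)>r)\le1/n$. Averaging over $\nu$ and using Eq.~\eqref{eq:OW} yields
\[
\Tr(\rho^{\otimes N}y)\ge2F_k(\rho)-\Bigl(F_k(\rho)+\frac{5k}{\sqrt n}\Bigr)-\frac{kr+2}n .
\]
Restoring $P$ costs at most a further $1/n$.
\end{proof}

\subsection{Adaptively chosen inputs}

Now allow $\sigma_t$ to depend on $\rho$ and on the record $h=(\lambda,j_1,\dots,j_{t-1})$, which also shows any overflow. Independent classical coins can be fixed by conditioning, so we take this dependence to be deterministic. Given $h$, the next step of the protocol is a measurement on the next input. Let $M_h^{T,\mu}$ be its effect for accepting with probability $f_{T,\mu}(q_t)$.

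We make one change to Algorithm~\ref{alg:main}. After the training block $R$, we feed a spare block $R'$ of $n$ further copies of $\rho$ and leave its emitted registers untouched. This permits a ghost-sample argument of the kind used in statistical learning~\cite{VC}.

\begin{theorem}[Adaptive reuse]
\label{thm:adaptive}
Let $r=\min\{d,\lceil4\sqrt{3n+m}\rceil\}$. For every adaptive strategy, every $t\le m$ and every $T>0$, the modified protocol satisfies
\begin{equation}
\label{eq:adaptive}
\E_h\ \sup_{\mu\in\mathbb R}\bigl\|M_h^{T,\mu}-f_{T,\mu}(\rho)\bigr\|\le\frac2T\sqrt{\frac rn}+\frac2n .
\end{equation}
For $T,\epsilon\le1$, error $\epsilon$ is therefore achieved with $O\bigl((T\epsilon)^{-4}+(T\epsilon)^{-2}\min\{d,\sqrt m\}\bigr)$ copies.
\end{theorem}

\begin{proof}
For the analysis, feed a third block $R''$ of $n$ copies immediately after input $t$. Below, $h$ ranges over records of positive probability with no overflow.

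Let $\Theta_h(U)\,dU$ be the effect, on the emitted registers, of obtaining $U$ and the record $h$. Let $\Psi_h$ purify $\rho^{\otimes2n}$ together with the first $t-1$ inputs prescribed by $h$, and let $\Psi''$ purify $R''$. Define a linear map from $\C^d$ to square-integrable vector-valued functions of $U$ by
\[
(\Phi_h\phi)(U)\coloneqq\Theta_h(U)^{1/2}\,V_{3n+t}(\Psi_h\otimes\phi\otimes\Psi'').
\]
Then $\Phi_h^\dagger\Phi_h\preceq\Pr(h)\I$. Let $\hat\rho_t$ denote $\hat\rho$ acting on the register emitted for input $t$, and put
\[
\gamma_h\coloneqq\|\hat\rho_t\Phi_h-\Phi_h\rho\| .
\]
Choose a unit vector $\phi_h$ attaining this norm, and set $\xi_h\coloneqq\Phi_h\phi_h$. Using $\phi_h$ as input $t$ is a valid adaptive strategy.

\emph{Step 1: replace $\rho$ by the ghost block.} Let $X$ be the sum of the swaps of input $t$ with the registers of $R''$, and put $\Delta\coloneqq\hat\rho_t-X/n$ on the emitted registers. The operator $X$ commutes with $\Theta_h(U)$ and passes through $V_{3n+t}$ by Proposition~\ref{prop:transfer}. The steps following the record $h$ are contractions. Lemma~\ref{lem:one} therefore gives
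\begin{equation}
\label{eq:step1}
\gamma_h\le\|\Delta\xi_h\|+\sqrt{\Pr(h)/n}.
\end{equation}

\emph{Step 2: remove the dependence on input $t$.} Tracing over its emitted register gives
\[
D_{R''}\coloneqq\Tr_t\Delta^2
=\Tr\hat\rho^2-\frac2n\sum_{s\in R''}\hat\rho_s+\frac1{n^2}\sum_{s\ne s'\in R''}(s\,s')+\frac rn\ \succeq\ 0 ,
\]
where the last sum is over ordered pairs. We claim that
\begin{equation}
\label{eq:step2}
\Delta^2\preceq D_{R''}+\frac{r+1}n .
\end{equation}
The matrix entries of $\Delta$ in register $t$ are $\Delta_{ab}=\hat\rho_{ab}-E_{ba}/n$, with $E_{ba}$ acting on $R''$. They satisfy $\Delta_{ab}^\dagger=\Delta_{ba}$ and
\[
\sum_a[\Delta_{ca},\Delta_{ab}]=\frac{n\delta_{cb}-rE_{bc}}{n^2}.
\]
For $\zeta=\sum_b\zeta_b\otimes\ket b$, it follows that
\[
\bra\zeta\Delta^2\ket\zeta=\sum_{a,b,c}\langle\Delta_{ba}\zeta_c,\Delta_{ca}\zeta_b\rangle+\frac{\bra\zeta(n-rX)\ket\zeta}{n^2}.
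\]
By Cauchy--Schwarz, the sum is at most $\sum_{a,b,c}\|\Delta_{ba}\zeta_c\|^2=\bra\zeta D_{R''}\ket\zeta$. Since $X\succeq-n$, this proves Eq.~\eqref{eq:step2}.

\emph{Step 3: exchange the ghost and spare blocks.} For each fixed $h$, the state of the arriving systems is invariant under exchanging $R'$ with $R''$. This permutation passes through $V_{3n+t}$ and commutes with $\Theta_h(U)$. Hence
\[
\bra{\xi_h}D_{R''}\ket{\xi_h}=\bra{\xi_h}D_{R'}\ket{\xi_h},
\]
where $D_{R'}$ is the same expression on the spare block. This operator is positive semidefinite and involves only $\hat\rho$ and registers emitted before the first input. All later operations are trace nonincreasing and leave these data unchanged. Thus $\sum_h\bra{\xi_h}D_{R'}\ket{\xi_h}$ is at most the unnormalized expectation of $D_{R'}$ immediately after step $2n$.

We now average $D_{R'}$ over Keyl's POVM. On $\Pi_\lambda$, the operator $\sum_{s\ne s'\in R}(s\,s')$ equals
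\[
\sum_a\lambda_a(\lambda_a+1-2a)\ge n^2\Tr\hat\rho^2-2rn .
\]
By Eq.~\eqref{eq:transport}, for $s'\in R'$ the average of $\hat\rho_{s'}$ is within $r/n$, in operator norm, of $\frac1n\sum_{s\in R}(s\,s')$. The average of $D_{R'}$ is consequently at most $z+5r/n$, where
\[
n^2z\coloneqq\sum_{s\ne s'\in R}(s\,s')+\sum_{s\ne s'\in R'}(s\,s')-2\sum_{s\in R,\,s'\in R'}(s\,s').
\]
Here $\|z\|\le4$ and $\Tr(\rho^{\otimes2n}z)=-2\Tr(\rho^2)/n\le0$. By Proposition~\ref{prop:transfer}, the unnormalized expectation of $z$ on the emitted registers is $\Tr(\rho^{\otimes2n}zP_{2n})\le4/n$. Together with Eqs.~\eqref{eq:step1} and~\eqref{eq:step2}, this gives
\begin{equation}
\label{eq:step3}
\Bigl(\sum_h\gamma_h^2\Bigr)^{1/2}\le\sqrt{\frac{6r+5}n}+\frac1{\sqrt n}\le5\sqrt{\frac rn}.
\end{equation}

\emph{Step 4: apply the filter.} The function $f=f_{T,\mu}$ satisfies
\[
f'(x)=\int_{\mathbb R}e^{is(x-\mu)}\frac{Ts}{2\sinh(\pi Ts)}\,ds .
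\]
The weight is positive and has total mass $f'(\mu)=1/(4T)$. Duhamel's formula gives $\|e^{is\hat\rho_t}\Phi_h-\Phi_he^{is\rho}\|\le|s|\gamma_h$. Integrating against the weight divided by $|s|$, we obtain
\[
\|f(\hat\rho_t)\Phi_h-\Phi_hf(\rho)\|\le\frac{\gamma_h}{4T}\qquad\text{for every }\mu .
\]

Put $o_h\coloneqq\|\Pr(h)\I-\Phi_h^\dagger\Phi_h\|$. The operator $\Pr(h)M_h^{T,\mu}-\Phi_h^\dagger f(\hat\rho_t)\Phi_h$ describes acceptance together with an overflow at input $t$ or during $R''$. Its norm is therefore at most $o_h$, and
\[
\Pr(h)\sup_\mu\bigl\|M_h^{T,\mu}-f_{T,\mu}(\rho)\bigr\|\le\frac{\sqrt{\Pr(h)}\,\gamma_h}{4T}+2o_h .
\]
Apply Proposition~\ref{prop:overflow} to the strategy whose $t$-th input attains $o_h$. It shows that $\sum_ho_h$, plus the probability of an earlier overflow, is at most $1/n$. Records with an earlier overflow have error at most one. Summing over $h$ and using Cauchy--Schwarz with Eq.~\eqref{eq:step3} proves the theorem.
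\end{proof}

Because the guarantee is conditional on the past, one device can also estimate scores by repetition. Over any fixed set of $l$ rounds, martingale orthogonality shows that the acceptance frequency differs from the average ideal score, in expected absolute value, by at most $1/(2\sqrt l)$ plus the bound in Eq.~\eqref{eq:adaptive}.

\section{Optimal Copy Complexity}
\label{sec:lower}

\subsection{The cost of many inputs}

The first lower bound uses an ensemble whose moments factor into Jucys--Murphy elements, a device also used in~\cite{FOW}.

\begin{proposition}[Limit on reuse]
\label{prop:many}
Fix a subspace $\mathcal K\subseteq\C^d$ of dimension $D$ with maximally mixed state $\tau$. Fix also a state $\rho_0$, an integer $s\ge1$ and $b\in(0,1]$. Suppose that a binary protocol has the following property for every $t$ and every state $\rho'$ on $\mathcal K$ of rank at most $s$. When $\rho=b\rho'+(1-b)\rho_0$ and all other inputs equal $\tau$,
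\[
\Pr(a_t=1\mid\sigma_t=\rho')\ge\frac{19}{20},\qquad
\Pr(a_t=1\mid\sigma_t=\tau)\le\frac14 .
\]
Then $n>s\min\{D,\sqrt m\}/(400b)$.
\end{proposition}

\begin{proof}
Suppose otherwise, so that $N\coloneqq\lfloor20bn\rfloor\le s\min\{D,\sqrt m\}/20$. We can prepare $\rho^{\otimes n}$ from a binomially distributed number of copies of $\rho'$, with mean $bn$. If more than $N$ copies are needed, reject every input. By Markov's inequality this happens with probability at most $1/20$. We obtain a POVM $\{G_Z\}$ on $N$ copies of $\rho'$ and the inputs, indexed by the rejected set $Z\subseteq\{1,\dots,m\}$. It rejects $\sigma_t=\rho'$ with probability at most $1/10$, and rejects $\sigma_t=\tau$ with probability at least $3/4$.

Let $\rho'$ be the marginal of a Haar-random vector in $\mathcal K\otimes\C^s$. Eq.~\eqref{eq:jucys} gives
\[
\E\,\rho'^{\otimes N}=\prod_{l=1}^N\frac{s+X_l}{Ds+l-1}.
\]
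Let $\varrho_0\coloneqq\E\rho'^{\otimes N}\otimes\tau^{\otimes m}$, and let $\varrho_t$ be the averaged state when input $t$ is replaced by $\rho'$. Let $Y_Z$ be the sum of all swaps between a training register and an input in $Z$. The product formula, applied also to $N+1$ systems, shows that
\begin{equation}
\label{eq:likelihood}
\sum_{t\in Z}\varrho_t=\frac{Ds}{Ds+N}\ \varrho_0\Bigl(|Z|+\frac{Y_Z}s\Bigr).
\end{equation}

Let $\Lambda_Z\coloneqq\sum_{\nu\vdash|Z|}\ell(\nu)\Pi_\nu$ act on the inputs in $Z$, and let $\Lambda$ be this operator for all $m$ inputs. The branching rule gives $\Lambda_Z\preceq\Lambda$. The swaps of one training register with $Z$ sum to a Jucys--Murphy element, whose eigenvalues on $\Pi_\nu$ are at least $-\ell(\nu)$. Therefore
\[
Y_Z\succeq-N\Lambda\qquad\text{for every }Z .
\]
Both sides commute with $\varrho_0$. By Propositions~\ref{prop:transfer} and~\ref{prop:overflow}, the state $\tau^{\otimes m}$ has $\Pr(\Lambda\ge l)\le2^{-l}$ for integers $l\ge4\sqrt m$. Hence $\Tr(\varrho_0\Lambda)\le5\sqrt m$.

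Take the trace of Eq.~\eqref{eq:likelihood} against $G_Z$ and sum over $Z$. This gives
\[
\frac m{10}\ \ge\ \frac{Ds}{Ds+N}\Bigl(\frac{3m}4-\frac{5N\sqrt m}s\Bigr)\ \ge\ \frac{20}{21}\cdot\frac m2 ,
\]
a contradiction.
\end{proof}

\subsection{The cost of the rank constraint}

The second bound uses a conservation law, in the spirit of the quantitative Wigner--Araki--Yanase theorem~\cite{Ozawa}.

\begin{proposition}[One rank-constrained score]
\label{prop:single}
Let $k\le d/2$, $0<\epsilon\le1/100$ and $0\le\eta\le\epsilon$. Every $(k,\epsilon,\eta)$-accurate protocol, even for $m=1$, has
\begin{equation}
n=\Omega\!\left(\frac{k^2}{\epsilon^2}+\frac k\epsilon\min\Bigl\{d,\frac k\eta\Bigr\}\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ be the accepting effect on the training registers $R$ and the first input. Twirling $G$ by $U^{\otimes(n+1)}$ preserves accuracy, so assume that it is invariant. Let $I_k$ project onto the first $k$ basis vectors, and take
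\[
\rho=(1-\theta)\frac\I d+\theta\frac{I_k}k,\qquad\theta=16\epsilon .
\]
Its two eigenvalues $p_+>p_-$ differ by $\gamma=\theta/k$, and $p_+\ge\max\{\gamma,1/d\}$.

Write $\varrho\coloneqq\rho^{\otimes n}\otimes\I$ and $K\coloneqq k+\eta d$. By invariance,
\[
M\coloneqq\Tr_R(\varrho G)=m_+I_k+m_-(\I-I_k).
\]
The conditions $\Tr(M)\le K$ and $\Tr(\rho M)\ge F_k(\rho)-\epsilon$ imply
\[
m_+\ge1-\frac{\epsilon+\eta}\theta\ge\frac78,\qquad
m_-\le\frac{k/8+\eta d}{d-k}\le\frac38 .
\]

For $a\le k<b$, the effect $G$ commutes with $E_{ab}\otimes\I+\I\otimes\ket a\!\bra b$. Also $E_{ab}\rho^{\otimes n}=(p_-/p_+)\rho^{\otimes n}E_{ab}$. Multiplying the vanishing commutator by $\varrho$ and tracing over $R$ gives
\[
\frac\gamma{p_+}\Tr_R(\varrho E_{ab}G)=(m_+-m_-)\ket a\!\bra b .
\]
For $Y\coloneqq\sum_{a\le k<b}E_{ab}\otimes\ket b\!\bra a$, we therefore have
\[
\Tr(\varrho YG)\ge\frac{k(d-k)p_+}{2\gamma},\qquad
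\Tr(\varrho YY^\dagger)=k(d-k)np_+,\qquad
\Tr(\varrho G^2)\le K .
\]
By Cauchy--Schwarz,
\[
n\ge\frac{k(d-k)p_+}{4K\gamma^2}\ge\max\Bigl\{\frac{k^2d}{128K\epsilon},\ \frac{k^3}{2048K\epsilon^2}\Bigr\}.
\]
The first term is $\Omega((k/\epsilon)\min\{d,k/\eta\})$. If $\eta d>k$, it is also $\Omega(k^2/\epsilon^2)$, because $\eta\le\epsilon$. If $\eta d\le k$, the second term is $\Omega(k^2/\epsilon^2)$.
\end{proof}

\subsection{When eigenvector recovery can be avoided}

\begin{theorem}[Copy complexity of repeated PCA scoring]
\label{thm:main}
Let $d\ge2$ and $m\ge1$. The following bounds hold with universal constants.
\begin{enumerate}
\item For $0<\delta\le1/100$, the least number of copies that gives resolution $\delta$ is
\begin{equation}
\Theta\!\left(\frac1{\delta^2}+\frac{\min\{d,\sqrt m\}}\delta\right).
\end{equation}
\item For $1\le k\le d/2$, $0<\epsilon\le1/100$ and $0\le\eta\le\epsilon$, the least number of copies that gives $(k,\epsilon,\eta)$-accuracy is
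\begin{equation}
\Theta\!\left(\frac{k^2}{\epsilon^2}+\frac k\epsilon\min\Bigl\{d,\ \frac k\eta+\sqrt m\Bigr\}\right),
\end{equation}
where $k/0=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:spectral} and~\ref{thm:rank}. For the latter, use $r\le4\min\{d,k/\eta+\sqrt m\}+k+5\sqrt n$.

For the first lower bound, take $\rho=\operatorname{diag}(\frac12\pm4\delta,\frac12\mp4\delta,0,\dots,0)$ and use the first basis vector as input. By Markov's inequality, $q_1$ identifies the sign with probability at least $3/4$. Distinguishing these two coins requires $\Omega(\delta^{-2})$ samples. This settles the case $d\le10$.

For $d>10$, take $\rho_0=\ketbra0$, $\mathcal K=\ket0^\perp$, $s=1$ and $b=40\delta$, and accept when $q_t>b/2$. On input $\rho'$ we have $\E|q_t-b|\le\delta$, so the rejection probability is at most $1/20$. On input $\tau$ we have $\E|q_t|\le b/(d-1)+\delta$, so the acceptance probability is at most $1/4$. Proposition~\ref{prop:many} gives $n=\Omega(\min\{d,\sqrt m\}/\delta)$.

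For the second lower bound, in view of Proposition~\ref{prop:single}, it remains to prove
\[
n=\Omega\bigl(k\min\{d,\sqrt m\}/\epsilon\bigr).
\]
If $k>\epsilon d$, this follows from $n=\Omega(k^2/\epsilon^2)$. Otherwise $\Tr(M_t)\le2\epsilon d$. Take $D=\lfloor d/2\rfloor$, $s=k$ and $b=100\epsilon$, and let $\rho_0$ be maximally mixed on $\mathcal K^\perp$. Then $\Tr(\tau M_t)\le6\epsilon\le1/4$ and $\Tr(\rho_0M_t)\le4\epsilon$. Since $F_k(\rho)\ge b$,
\[
b-\epsilon\le\Tr(\rho M_t)\le b\Tr(\rho'M_t)+4\epsilon .
\]
Thus $\Tr(\rho'M_t)\ge19/20$, and Proposition~\ref{prop:many} completes the proof.
\end{proof}

Call a protocol \emph{measure-first} if it measures the training copies before any input arrives and keeps only the classical outcome. This includes every method that scores inputs using classically described eigenvectors.

\begin{corollary}[Cost of a classical model]
\label{cor:classical}
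In the parameter ranges of Theorem~\ref{thm:main}, and for every $m\ge1$, the two complexities for measure-first protocols are
\[
\Theta\Bigl(\frac1{\delta^2}+\frac d\delta\Bigr)
\qquad\text{and}\qquad
\Theta\Bigl(\frac{k^2}{\epsilon^2}+\frac{kd}\epsilon\Bigr).
\]
\end{corollary}

\begin{proof}
The measurement used on the first input can be repeated on $d^2$ inputs, so the lower bounds of Theorem~\ref{thm:main} apply with $m=d^2$. Conversely, applying Keyl's measurement directly to the copies gives Eq.~\eqref{eq:master} with $r=d$ and $P=\I$. The proofs of Theorems~\ref{thm:spectral} and~\ref{thm:rank} then give the upper bounds.
\end{proof}

\begin{remark}
The square-root cost is necessary even for a single Fermi--Dirac filter. Let $d>10$, $T\le1/10$ and $\mu=5T$. A protocol that reproduces the scores of $f_{T,\mu}(\rho)$ to within $1/25$ satisfies the hypothesis of Proposition~\ref{prop:many} with $\rho_0=\ketbra0$, $\mathcal K=\ket0^\perp$, $s=1$ and $b=10T$. It therefore needs $\Omega(\min\{d,\sqrt m\}/T)$ copies. In particular, the dependence on $d$ and $m$ in Theorem~\ref{thm:adaptive} is optimal.
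\end{remark}

The thermal measurement of~\cite{YMWL} also returns a filtered quantum state. This additional output is incompatible with the square-root law.

\begin{proposition}[Filtered states need linearly many copies]
\label{prop:filtered}
Suppose that, for every pure $\rho$, every input sequence and every $t$, a protocol returns a $t$-th output register within trace distance $1/8$ of
\[
\rho\sigma_t\rho+\Tr((\I-\rho)\sigma_t)\ketbra\perp ,
\]
where $\ket\perp$ is an orthogonal rejection flag. Then $n+1\ge\min\{m,d-1\}/16$.
\end{proposition}

\begin{proof}
Assume $m>n$. Take every input to be $\ket0$, and let $\rho$ project onto $(\ket0+e^{i\varphi}\ket\chi)/\sqrt2$, where $\ket\chi\perp\ket0$. Each output has overlap at least $1/4-1/8=1/8$ with $\ketbra\chi$.

Averaged over $\varphi$, the training state is a binomial mixture of the normalized symmetrizations of $\ket\chi^{\otimes l}\ket0^{\otimes(n-l)}$. It can therefore be prepared from $\ket\chi^{\otimes n}$. Mapping $\ket0$ and $\ket\perp$ to any fixed state in $\ket0^\perp$, we obtain an $n\to m$ cloner in dimension $D=d-1$ with single-copy fidelity at least $1/8$. Keyl and Werner~\cite{KW} proved that the optimal worst-case single-copy fidelity is
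\[
\frac nm+\frac{(m-n)(n+1)}{m(n+D)}\le\frac{2(n+1)}{\min\{m,D\}},
\]
which gives the claim.
\end{proof}

\section{Comparison with Existing PCA Methods}
\label{sec:comparison}

Table~\ref{tab:comparison} compares the numbers of training copies at fixed small accuracy.

\begin{table}[ht]
\centering\small
\begin{tabular}{m{6.1cm}m{3.9cm}m{3.5cm}}
\hline
Method & Output per input & Copies for $m$ inputs\\
\hline
Density matrix exponentiation~\cite{LMR,YMWL} & Score and filtered state & $O(m)$\\
Any filtering protocol (Prop.~\ref{prop:filtered}) & Filtered state & $\Omega(\min\{d,m\})$\\
Best classical model (Cor.~\ref{cor:classical}) & Score & $\Theta(d)$\\
\textbf{This work} (Thm.~\ref{thm:main}) & Score & $\Theta(\min\{d,\sqrt m\})$\\
\hline
\end{tabular}
\caption{Dependence of the copy cost on the dimension and the number of inputs.}
\label{tab:comparison}
\end{table}

\paragraph{Quantum PCA.}
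A rank-$k$ approximation with excess trace-distance error $\epsilon$ can be learned from $O(kd/\epsilon^2)$ copies~\cite{OW,PSTW}. The case $r=d$ of Theorem~\ref{thm:rank} concerns the weaker retained-variance objective, and its analysis is close to that of~\cite{OW}. Separations between coherent and measure-first protocols are known for exponentiation and purity amplification~\cite{LTHC}, and for a single support check~\cite{An}. It is also known that inductive quantum learners become measure-first as the number of test instances tends to infinity~\cite{MSW}. Theorem~\ref{thm:main} determines the whole interpolation between these regimes for PCA scoring. To our knowledge, no dimension-independent bound sublinear in $m$ was previously known for arbitrary inputs, even for pure $\rho$.

\paragraph{Shadow tomography.}
Many expectation values of one state can be estimated with dimension-independent copy counts that are sublinear~\cite{Sinha}, and even polylogarithmic~\cite{JHL}, in the number of observables. Those observables are specified classically. Here each query is a single copy of an unknown state, and Proposition~\ref{prop:many} rules out a polylogarithmic bound.

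\paragraph{Dimension reduction.}
If its memory is discarded, the reducer without overflow is the map of~\cite{YSM,LT}. Lowe and Tan combine that map with tomography for low-rank states and relate it to random purification~\cite{TWZ}. The use of a symmetric memory that grows with each call is reminiscent of path-recording oracles~\cite{MH}. Our protocol additionally relies on emitting each register before the next arrives, and on Proposition~\ref{prop:overflow}, which replaces the rank promise by a bound valid for every adaptively prepared stream.

\section{Discussion and Outlook}
\label{sec:discussion}

PCA without eigenvector recovery remains economical for much longer than its cost per input suggests. At fixed accuracy, using fresh copies loses its advantage over tomography after order $d$ inputs. With optimal reuse the advantage lasts for order $d^2$ inputs, and no protocol extends it further. The rank constraint matters as well. If the budget is enforced exactly, so that $\eta=0$, a classical model is optimal up to constants even for one input.

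The resource saved is the number of training copies. The reducer stores $O((n+m)\log d)$ qubits, and its work per input grows with time. Each $W_N$ is the polar part of the contraction $J_N/\sqrt{rN}$, whose nonzero singular values are at least $1/\sqrt{rN}$. Singular vector transformation~\cite{GSLW} thus implements it to error $\gamma$ with $O(\sqrt{rN}\log(1/\gamma))$ symmetric-subspace tests. Keyl's measurement is needed once, in dimension $r$, and circuits for it are discussed in~\cite{SH}. We have not optimized the total gate count.

For centered data, the upper bounds apply to the normalized covariance state and the centered inputs prepared in~\cite{YMWL}. They do not reduce the cost of centering each input. The lower bounds concern copies, and do not cover coherent access to a preparation unitary and its inverse.

Some questions remain. The adaptive bound is optimal in $d$ and $m$, but we do not know its optimal dependence on accuracy. Our guarantees concern individual scores and their averages, rather than the total variation distance of the entire record. Finally, mutually entangled inputs can cause overflow, as a totally antisymmetric stream does. Handling them would require a different reduction.

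\end{document}
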